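# Random Utility Models with Few Price Aggregators: A Classification for Replicable Products, with Applications to Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many tractable demand models, including the separable representative consumer model, the demand for a product depends on the other prices only through a few aggregators. We determine which populations of utility-maximizing consumers have this property. We assume that product designs can be replicated, and that utilities are continuously distributed and independent given an arbitrary consumer type. Aggregators may be any continuous functions of prices that treat identical designs symmetrically.

Suppose that $K$ aggregators reproduce demand, exactly or to arbitrary accuracy, on all lines of $3K+3$ products. We show that every product then has a $K$-dimensional attraction vector, and that the sum of these vectors is a valid aggregator on lines of every size. The result needs no differentiability and allows income effects. Hence the number of aggregators needed for up to $n$ products is either bounded or at least $\lfloor n/3\rfloor$. With quasi-linear utility, the attraction vectors are matrix exponentials of price.

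For mixed logit demand with bounded attractions and a common price sensitivity, we determine the smallest error of a $K$-aggregator model up to a factor of order $K^2$. Given the attraction vectors and access to profit evaluations, we obtain, for fixed $K$, a fully polynomial approximation scheme for pricing from finite price lists when products may be withdrawn.

*Key words:* Representative Consumer Model, Random Utility, Price Aggregators, Model Misspecification, Multi-Product Pricing

## 1. Introduction

A seller of $n$ products faces $n$ demand functions, each depending on $n$ prices. A limited number of pricing experiments cannot reveal such an object without further structure. The usual remedy is to assume that products interact only through a short vector of aggregators:

$$x_j(\boldsymbol p)=g_j\big(p_j,\Lambda(\boldsymbol p)\big),\qquad \Lambda(\boldsymbol p)\in\mathbb R^K. \tag{1}$$

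The multinomial logit (MNL) model has one aggregator. The nested and latent class logit models have one for each nest or class.

Yan et al. (2022) propose a nonparametric way to obtain this structure. Additive random utility models can be rewritten as the choice of a representative consumer with a convex perturbation function (Hofbauer and Sandholm 2002). Yan et al. take the perturbation to be separable and learn it from aggregate sales. Their optimality condition, $\alpha p_j=C_0'(x_0)-C_j'(x_j)$, is an instance of (1) in which the outside share is the only aggregator and the curves $g_j$ have no parametric form. Their aim is to keep pricing tractable while avoiding misspecification. They note that separability excludes the nested logit model, and they suggest a local procedure for nonseparable demand.

This raises a question about the whole approach. Suppose we drop separability, allow any fixed number of aggregators, and let the data choose both $\Lambda$ and $g$. Which markets of utility-maximizing consumers can such a model describe? The aggregators could be Lagrange multipliers, order statistics of prices, or outputs of a neural network, so one might expect a very large class.

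We answer the question for markets in which product designs can be replicated. The aggregators can always be replaced by $K$ sums over the products. With quasi-linear utility, the dependence of the summands on price is fixed by a single $K\times K$ matrix. Every other population leaves a positive error that no choice of $\Lambda$ and $g$ can remove.

### 1.1. Populations and Aggregator Models

Let $\Omega$ be a set of product *designs* and $P=(\underline p,\infty)$ the set of prices, where $\underline p\ge-\infty$. An *offer* is a pair $a=(\omega,p)\in\Omega\times P$. A *line* is a finite multiset of designs. A *menu* is a finite multiset of offers, that is, a line with prices attached. We write $S+T$ for the multiset union. Sums and products over a menu count multiplicities.

A consumer has a type $\theta$ drawn from an arbitrary probability space. Given $\theta$, the utilities of the products on the menu, measured relative to the outside option, are independent. The utility of offer $a$ has distribution function $F_a(\theta,\cdot)$, measurable in $\theta$. The consumer buys the product with the highest utility if that utility is positive. We call this a *population*, and we assume the following throughout.

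**Assumption 1.** For every $\theta$ and $\omega$, the function $F_{\omega,p}(\theta,u)$ is continuous in $(p,u)\in P\times[0,\infty)$, is nondecreasing in $p$, and tends to $1$ as $p\to\infty$.

With $F_S=\prod_{a\in S}F_a$, the market share of a product listed as $a$ in the menu $S$ is

$$x_a(S)=\mathbb E\int_0^\infty F_{S-a}(\theta,u)\,dF_a(\theta,u). \tag{2}$$

The population is *quasi-linear* if $F_{\omega,p}(\theta,u)=F_\omega(\theta,u+p)$, where $F_\omega(\theta,\cdot)$ is the distribution of the valuation of design $\omega$. A random price coefficient is accommodated by dividing utilities by it.

*Remark 1.* The type carries all correlation across products. The model includes independent valuations, nested logit, and random coefficient logit and probit with independent idiosyncratic shocks and any mixing distribution. As in those models, two copies of a design are distinct products with their own shocks.

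In the quasi-linear case, conditional independence follows from replicability. Suppose that each of countably many designs has infinitely many copies, that permuting the copies of a design preserves the joint law of the valuations, and that two copies tie with probability zero. De Finetti's theorem for partially exchangeable sequences (cf. Aldous 1985) then gives a population satisfying Assumption 1. Pure characteristics models, in which copies tie, are excluded.

**DEFINITION 1.** A *$K$-aggregator model* for a line is a pair $(\Lambda,g)$. The map $\Lambda$ sends the menus of that line to $\mathbb R^K$ and is continuous in prices. The real function $g$ is arbitrary. The *error* of the model at $S$ is
$$\sum_{a\in S}\big|x_a(S)-g(a,\Lambda(S))\big|.$$
The model is *exact* if its error is always zero.

Since menus are multisets, a model treats copies of a design symmetrically. Different lines may use unrelated models, and a model need not come from any optimization problem.

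*Remark 2.* Neither continuity nor replication can simply be dropped. A discontinuous scalar aggregator can encode the whole price vector. If each consumer is interested in only one design, then lines without repeated designs need no aggregator, whatever the valuation distributions are.

Our main contributions, all under Assumption 1, are as follows.

- We classify the populations that admit $K$ aggregators, for every $K$ (Theorem 1). Lines of $3K+3$ products decide the question for all lines. For quasi-linear populations we obtain an explicit matrix logit form. A fit on a short price window already forces this form at all prices above the bottom of the window (Theorem 2).
- We bound the unavoidable error of $K$-aggregator models from both sides, for mixed logit demand with bounded attractions and a common price sensitivity (Theorem 3).
- We use the classification for pricing. For quasi-linear populations, two cross-price matrices identify the attraction vectors on a whole price grid, under a spanning condition (Proposition 2). Given these vectors, finite price lists and the option to withdraw products, we construct a list of menus that contains a nearly optimal one. Its size is polynomial for fixed $K$, and no concavity is required (Theorem 4).

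Section 2 reviews the literature. Section 3 presents the classification and the error bounds. Section 4 treats identification and price optimization, and Section 5 concludes. Proofs not given in the text are in Appendix A.

## 2. Literature Review

### 2.1. Aggregators and Consistency with Random Utility

Demand systems with one aggregator are studied by Pollak (1972) and Fally (2022). Fally and Ligon (2025) consider several aggregators and relate them to low-rank cross-price effects. Rationality in this literature is that of a single consumer, and it leaves a great deal of freedom in the form of demand. Similar restrictions appear in inverse demand models (Fosgerau et al. 2024; Monardo et al. 2026) and in diagonal plus low-rank elasticity matrices (Schaller and Boyd 2026). We ask when such demand can come from a population of consumers who each buy at most one product.

Consistency with random utility is characterized by sign conditions on mixed derivatives (cf. Armstrong and Vickers 2015). These conditions have been used to rule out particular forms, such as the logarithmic perturbation (Hofbauer and Sandholm 2002) and Tsallis entropy (Kim and Tewari 2019). Jaffe and Kominers (2012) rule out demand that is additively separable in own price. Fudenberg et al. (2015), Feng et al. (2017) and Ruan et al. (2022) compare representative consumer models with random utility models as classes. Yellott (1977) uses replication of alternatives to characterize the logit model among models with i.i.d. shocks. To the best of our knowledge, the populations that admit a given number of unrestricted aggregators have not been classified before.

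Our result resembles the Pitman–Koopman–Darmois theorem, by which, under regularity conditions, only exponential families have sufficient statistics of fixed dimension (cf. Koopman 1936). The proof uses three known ideas. Lehmann (1951) expresses a squared distance between distributions through ranking probabilities. DeVore et al. (1989) apply the Borsuk–Ulam theorem to continuous encodings, as do Wagstaff et al. (2022) for functions on sets. Finite-dimensional shift-invariant spaces consist of exponential polynomials (cf. Anselone and Korevaar 1964).

### 2.2. Pricing with Choice Models

Yan et al. (2022) give conditions under which pricing with a separable representative consumer is a convex problem. For a fixed number of logit segments, approximation schemes are known for assortment optimization (Désir et al. 2022) and for pricing (van de Geer and den Boer 2022; Pham and Mai 2026). Our algorithm uses the familiar method of rounding and dynamic programming, together with barycentric spanners (Awerbuch and Kleinberg 2008). The classification makes that method applicable to every population with a fixed number of aggregators, without a formula for its demand.

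## 3. Populations with Few Aggregators

### 3.1. The Classification

Define the *cumulative hazard* of an offer by $H_a(\theta,u)=-\log F_a(\theta,u)$ for $u\ge0$, and put $H_S=\sum_{a\in S}H_a$. We identify two functions if, for almost every $\theta$, they agree at all $u\geq 0$.

**DEFINITION 2.** The *rank* $d$ of a population is infinite if some $H_a(\theta,0)$ is infinite with positive probability. Otherwise $d$ is the dimension of $\mathcal V=\operatorname{span}\{H_a:a\in\Omega\times P\}$. When $d<\infty$, the *attraction vector* $z(a)\in\mathbb R^d$ is the coordinate vector of $H_a$ in a fixed basis of $\mathcal V$.

**THEOREM 1.** *Under Assumption 1, the following are equivalent for every integer $K\ge0$.*

*(i) Every line of $3K+3$ products has an exact $K$-aggregator model.*

*(ii) For every line of $3K+3$ products, every compact set of price vectors and every $\epsilon>0$, some $K$-aggregator model has error at most $\epsilon$ on that set.*

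*(iii) The population has rank $d\le K$.*

*(iv) There are vectors $z(\omega,p)\in\mathbb R^K$, continuous in $p$, and a map $\Psi:\mathbb R^K\to\mathbb R^K$ such that, for menus of every size,*

$$x_a(S)=\Big\langle z(a),\ \Psi\Big(\sum_{b\in S}z(b)\Big)\Big\rangle,\qquad a\in S. \tag{3}$$

For $K=1$, equation (3) is Luce's proportionality rule among the products. For general $K$ it is a vector form of that rule. Definition 1 assumes neither that the aggregator is additive nor that a share is linear in anything. Both properties follow from utility maximization.

The main implication is from (ii) to (iii). Its proof compares the menus $2S+T$ and $S+2T$, which contain the same offers in different numbers. Define

$$\Delta(S,T)=\sum_{a\in S}\big[x_a(S+2T)-x_a(2S+T)\big]+\sum_{a\in T}\big[x_a(2S+T)-x_a(S+2T)\big].$$

This measures how much more the two groups lose to copies of themselves than to copies of each other.

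**Lemma 1.** *For all menus $S$ and $T$,*
$$\Delta(S,T)\ge\tfrac14\,\mathbb E\sup_{u\ge0}|F_S(\theta,u)-F_T(\theta,u)|^3.$$

*Proof:* Fix $\theta$ and write $F=F_S$, $G=F_T$, $D=G-F$ and $M=(F+G)/2$. All integrals are over $(0,\infty)$. By (2) and the product rule, the contribution of $\theta$ to $\Delta(S,T)$ is

$$\int(G^2-FG)\,dF+\int(F^2-FG)\,dG=\int D\,(D\,dM-M\,dD).$$

Since $D(\infty)=0$, integration by parts shows that this equals

$$\tfrac12M(0)D(0)^2+\tfrac32\int D^2\,dM.$$

Moreover $|dD|\le2\,dM$. Hence $|D(u)|^3\le3\int D^2|dD|\le6\int D^2\,dM$ for every $u\ge0$. Taking expectations completes the proof. Q.E.D.

Let $\mathbb S^K=\{\sigma\in\mathbb R^{K+1}:\|\sigma\|_1=1\}$.

**Lemma 2.** *Let $S_\sigma$, $\sigma\in\mathbb S^K$, be menus of one line whose prices are continuous in $\sigma$. Every $K$-aggregator model for the tripled line has error at least $\frac12\inf_\sigma\Delta(S_\sigma,S_{-\sigma})$ at one of the menus $2S_\sigma+S_{-\sigma}$.*

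*Proof:* By the Borsuk–Ulam theorem, a continuous map $\mathbb S^K\to\mathbb R^K$ takes the same value at some pair of antipodal points. So for some $\sigma$,
$$\Lambda(2S_\sigma+S_{-\sigma})=\Lambda(2S_{-\sigma}+S_\sigma).$$
Each offer of $S_\sigma+S_{-\sigma}$ then has the same predicted share in both menus. Therefore $\Delta(S_\sigma,S_{-\sigma})$ is at most the sum of the two errors. Q.E.D.

When $d>K$, we construct a sphere of menus with $K+1$ products such that antipodal menus always have different distributions of maximum utility. The two lemmas then give a positive lower bound on the error. Monotonicity in price supplies enough differentiability for the construction, which is given in Appendix A.

Theorem 1 leaves no room for slow growth in the number of aggregators.

**COROLLARY 1.** *Let $\kappa(n)$ be the least $K$ such that every line of at most $n$ products has an exact $K$-aggregator model. Then*
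$$\min\{d,\lfloor n/3\rfloor\}\le\kappa(n)\le\min\{d,n\}.$$

*Proof:* If $K=\kappa(n)<\lfloor n/3\rfloor$, then $3K+3\le n$, and Theorem 1 gives $d\le K$. The bound $\kappa(n)\le d$ follows from (3). For $\kappa(n)\le n$, let $\Lambda$ list the prices, sorted within each design. Q.E.D.

### 3.2. Quasi-linear Utility

Experiments are usually confined to a narrow range of prices. With quasi-linear utility, such a range is enough.

**THEOREM 2.** *Suppose that the population is quasi-linear and satisfies Assumption 1. Let $I=(\underline p,\bar p)$ be any nonempty price window. Statements (i)–(iv) are equivalent to each of the following.*

*(v) Statement (ii) holds for price vectors with all entries in $I$.*

*(vi) There are a real $K\times K$ matrix $B$, vectors $c_\omega\in\mathbb R^K$ and a random vector $Y(\theta)\in\mathbb R^K$ such that, for each $\omega$, almost surely,*

$$F_\omega(\theta,t)=\exp\big(-\langle Y(\theta),e^{-Bt}c_\omega\rangle\big)\qquad\text{for all }t\in P. \tag{4}$$

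*For $K=d$, the representation can be chosen so that $z(\omega,p)=e^{-Bp}c_\omega$ and every eigenvalue of $B$ has positive real part.*

We call (4) the *matrix logit* model. The endpoint $\underline p$ is ours to choose, so any interval can serve as the window. The conclusion then holds above its lower end.

The nested logit model has a diagonal $B$, with one coordinate of $Y$ for each nest. The latent class logit model has a diagonal $B$, and $Y$ has one nonzero coordinate, which marks the class. Jordan blocks and complex eigenvalues also occur. On $P=(0,\infty)$, take $-\log F(t)=(1+t)e^{-t}$ or $-\log F(t)=(2+\cos t)e^{-t}$.

For $K=1$, sales are proportional to $c_\omega e^{-\alpha p}$ with a common $\alpha$. This case covers the separable representative consumer with interior demand. The theorem shows what is gained by coupling the perturbation through further linear statistics of the shares: as long as the demand is that of a population, the scalar $\alpha$ can only become a matrix.

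**COROLLARY 2.** *(a) Let utility be $\langle\beta,\omega\rangle-\alpha p+\tilde\epsilon_j-\tilde\epsilon_0$, where $\alpha>0$ and the shocks are i.i.d. standard Gumbel, independent of $(\alpha,\beta)$. If $\Omega\subseteq\mathbb R^r$ has nonempty interior, the rank is the number of points in the support of $(\alpha,\beta)$.*

*(b) Let utility be quasi-linear and valuations independent, so that there is only one type. Suppose that some design has a nondegenerate uniform, normal or lognormal valuation that exceeds $\underline p$ with positive probability. Then the rank is infinite.*

Thus a logit model with continuously distributed coefficients needs at least $\lfloor n/3\rfloor$ aggregators on some line of at most $n$ products. So do the valuation distributions used in the experiments of Yan et al. (2022), once designs may be repeated.

The same classification follows from a low-rank restriction on cross-price effects, without assuming that aggregators exist.

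**Proposition 1.** *In the setting of Theorem 2, suppose that each $F_\omega(\theta,\cdot)$ has a continuous density $f_\omega(\theta,\cdot)$ on $P$, with $\mathbb E\sup_{t\in P}f_\omega(\theta,t)<\infty$. Suppose that at every menu of $2K+2$ products with prices in $I$, the matrix $[\partial x_i/\partial p_j]$ is a diagonal matrix plus a matrix of rank at most $K$. Then $d\le K$, and hence (4) holds.*

### 3.3. The Size of the Misspecification Error

A population of infinite rank may still be well approximated. We now quantify the error for the mixed logit model with $P=\mathbb R$, a common price sensitivity equal to one, and attractions $\phi_\omega(\theta)\in[0,1]$:

$$x_{\omega,p}(S)=\mathbb E\big[e^{-p}\phi_\omega w_S\big],\qquad w_S=\frac1{1+\Phi_S},\qquad\Phi_S=\sum_{(\omega,p)\in S}e^{-p}\phi_\omega. \tag{5}$$

Fix $L>0$, and call a menu *admissible* if $\sum_{(\omega,p)\in S}e^{-p}\le L$. Let $\epsilon_K$ be the infimum of all $\epsilon$ such that every line has a $K$-aggregator model with error at most $\epsilon$ on its admissible menus. The Kolmogorov width of the attractions is

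$$\delta_K=\inf_{\dim U\le K}\ \sup_{\omega\in\Omega}\ \operatorname{dist}(\phi_\omega,U),$$

where $U$ ranges over linear subspaces of $L^2$ of the type distribution.

**THEOREM 3.** *For the model (5) and every $K\ge0$,*

$$\frac{L^2\delta_K^2}{50(1+L)^2(K+1)^2}\ \le\ \epsilon_K\ \le\ 2L^2\delta_K^2.$$

*The lower bound uses only lines of $3K+3$ products. The upper bound holds with a single model for all lines.*

The best error over all continuous aggregators is therefore governed by a linear approximation problem. For example, let $\phi_\omega=e^{\langle\beta,\omega\rangle-R}$ with $\beta\in\mathbb R^r$ and $|\langle\beta,\omega\rangle|\le R$. Taylor expansion to degree $k$ gives $\delta_K\le R^{k+1}/(k+1)!$ for $K=\binom{k+r}{r}$. A few aggregators can then be accurate for any number of products, even when no fixed number is exact.

## 4. A Data-driven Approach to Pricing with Finite Rank

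In this section the population has rank $d<\infty$. The seller's own line need not contain repeated designs, and shares are observed without noise.

### 4.1. Identification Problem

Cross-price matrices can be measured by changing one price at a time. The next result uses the row-partition argument of factor analysis (cf. Anderson and Rubin 1956).

**Proposition 2.** *Let the population be quasi-linear with finite rank. Suppose that the products are divided into three known groups $N_1,N_2,N_3$, and that at the prices $\boldsymbol p$ the attraction vectors of each group span $\mathbb R^d$. Let $\boldsymbol p'$ be obtained by raising the prices in $N_2$ by $t>0$. Then the matrices $[\partial x_i/\partial p_j]$ at $\boldsymbol p$ and $\boldsymbol p'$ determine $z(\omega_j,p_j+kt)$, up to one common change of basis, for every product $j$ and every integer $k$ with $p_j+kt\in P$.*

### 4.2. Price Optimization

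Each of $n$ products is either withdrawn or sold at one of at most $m$ prices. Each allowed offer $a$ has a known margin $r_a\ge0$. The profit is $\Pi(S)=\sum_{a\in S}r_ax_a(S)$, and $\Pi^*$ denotes its maximum over feasible menus.

**THEOREM 4.** *Suppose that the population satisfies Assumption 1 and has rank $d<\infty$, and that the attraction vectors of the allowed offers are given. For every integer $N\ge4$, one can list at most*
$$(nm+1)^{2d}(2n^2N+1)^{2d}$$
*feasible menus, one of which earns at least $(1-4/N)\Pi^*$. For fixed $d$, the list is built with a number of arithmetic operations polynomial in $n$, $m$ and $N$. It depends only on the attraction vectors and the margins.*

Evaluating the listed menus gives a fully polynomial approximation scheme. The seller does not need to estimate $\Psi$ or the distribution of types. The size of the list does not depend on the magnitudes of prices or utilities.

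## 5. Concluding Remarks

For populations with replicable products, $K$ continuous aggregators describe demand exactly only when $K$ additive ones do. With quasi-linear utility, these populations are the matrix logit models. Nonparametric flexibility in the aggregators or in the own-price curves does not enlarge this class.

This does not conflict with the good numerical performance of the separable model. Theorem 1 shows that the worst-case error is positive, but not that it is large. Theorem 3 gives its size only for the mixed logit model (5), and a comparable estimate for general populations remains open. We also do not know the smallest line size that can replace $3K+3$. By Corollary 1, it must exceed $K$. Finally, the list in Theorem 4 grows quickly with the rank, and the effect of sampling noise on Section 4 remains to be studied.

## Appendix A: Proofs

We use two facts about real functions on a set. If a family spans at least $k$ dimensions, then there are $k$ points at which its vectors of values span $\mathbb R^k$. Consequently, a finite-dimensional space of functions is closed under pointwise limits.

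### Proof of Theorems 1 and 2

The implications (iv) ⇒ (i) ⇒ (ii) ⇒ (v) are immediate. Steps 1–3 prove (ii) ⇒ (iii), where we put $I=P$ and $\bar p=\infty$. They also prove (v) ⇒ (iii) in the quasi-linear case. Steps 4 and 5 prove the remaining implications.

Fix a finite set $\Omega'\subseteq\Omega$. The *profile* of $\theta$ is the tuple of functions $(p,u)\mapsto F_{\omega,p}(\theta,u)$, $\omega\in\Omega'$. Under locally uniform convergence, it is a random element of a separable metric space. Let $\Theta'$ be the set of types whose profile lies in the support of its law. Then $\Theta'$ has probability one and has the following property.

> **(S)** An open condition on the profile that holds for some $\theta\in\Theta'$ holds with positive probability.

For $q\in I$, define
$$X=\{(\theta,u)\in\Theta'\times[0,\infty):F_{\omega,q}(\theta,u)>0\text{ for all }\omega\in\Omega'\}.$$
Every $H_{\omega,p}$ with $\omega\in\Omega'$ and $p\ge q$ is finite on $X$. Let $W$ be the span of the restrictions to $X$ of the increments
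$$H_{\omega,p}-H_{\omega,p'},\qquad\omega\in\Omega',\quad p,p'\in[q,\bar p).$$

**Step 1: $\dim W\le K$.** Suppose not. Choose points $\xi_k=(\theta_k,u_k)\in X$, $k=1,\dots,K+1$, such that the increments of the curves
$$\gamma_\omega(p)=\big(H_{\omega,p}(\xi_k)\big)_{k=1}^{K+1},\qquad p\in[q,\bar p),$$
span $\mathbb R^{K+1}$.

Each coordinate of $\gamma_\omega$ is continuous and nonincreasing. Hence $s=p-\sum_k\gamma_{\omega,k}(p)$ is continuous and strictly increasing in $p$, and it has a continuous inverse $\pi_\omega(s)$. The curve $s\mapsto\gamma_\omega(\pi_\omega(s))$ is 1-Lipschitz in the $\ell_1$ norm. Its increments are therefore integrals of its derivative.

It follows that the derivatives at interior points of differentiability, over all $\omega\in\Omega'$, span $\mathbb R^{K+1}$. Choose designs $\omega_i$, not necessarily distinct, and such points $s_i$, with linearly independent derivatives $v_1,\dots,v_{K+1}$.

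For small $\tau>0$ and $\sigma\in\mathbb S^K$, let $S_\sigma$ consist of the $K+1$ offers $\big(\omega_i,\pi_{\omega_i}(s_i+\tau\sigma_i)\big)$. Uniformly in $\sigma$,
$$\big(H_{S_\sigma}(\xi_k)-H_{S_{-\sigma}}(\xi_k)\big)_{k}=2\tau\sum_i\sigma_iv_i+o(\tau).$$
The norm of $\sum_i\sigma_iv_i$ is bounded away from zero on $\mathbb S^K$. We can thus fix $\tau$ so that the left side is nonzero for every $\sigma$. By (S),
$$\chi(\sigma)=\mathbb E\max_k\big|F_{S_\sigma}(\theta,u_k)-F_{S_{-\sigma}}(\theta,u_k)\big|^3>0\qquad\text{for every }\sigma.$$

By bounded convergence $\chi$ is continuous, so $\min\chi>0$. Lemmas 1 and 2 show that every $K$-aggregator model for the tripled line has error at least $\min\chi/8$ at one of the menus $2S_\sigma+S_{-\sigma}$. This line has $3K+3$ products, and the prices involved lie in a compact subset of $I$. This contradicts the hypothesis.

**Step 2: $W$ contains the restriction of $H_{\omega,p}$ for all $\omega\in\Omega'$ and $p\ge q$.** If $\bar p=\infty$, let $p'\to\infty$ in an increment. Since $H_{\omega,p'}\to0$ and $W$ is closed under pointwise limits, the claim follows.

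Now let $\bar p<\infty$, with a quasi-linear population. The set $X$ is closed under increasing $u$. So the shifts $(T_sD)(\theta,u)=D(\theta,u+s)$, $s\ge0$, act on functions on $X$, and $T_sH_{\omega,p}=H_{\omega,p+s}$.

Fix $\omega$ and $q_1\in(q,\bar p)$. For an open interval $J\subset(q,\infty)$, let $W(J)$ be the span of the increments of design $\omega$ within $J$. Among the nonempty open subintervals of $(q,q_1)$, choose $J$ to minimize $\dim W(J)$. Every nonempty open subinterval of $J$ then gives the same space. If $J'$ is the left half of $J$ and $0\le s\le|J|/2$, then
$$T_sW(J)=T_sW(J')=W(J'+s)=W(J).$$
Iterating gives $W(J+s)=W(J)\subseteq W$ for all $s\ge0$. Adding increments over overlapping translates of $J$ shows that $H_{\omega,p}-H_{\omega,p'}\in W$ for all $p,p'\ge q_1$. Let $p'\to\infty$ and then $q_1\downarrow q$, again using closure under pointwise limits.

**Step 3: $d\le K$.** We first show that the hazards are almost surely finite. Take $\Omega'=\{\omega\}$ and $q\in I$, and suppose that $F_{\omega,q}(\theta,0)=0$ for some $\theta\in\Theta'$. Suppress $\omega$ and $\theta$, and put
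$$\ell=\max\{u\geq 0:F_q(u)=0\},\qquad q^*=\max\{p\geq q:F_p(\ell)=0\}.$$
Both maxima exist by Assumption 1.

By Steps 1 and 2, the functions $H_p$, $p\ge q$, are finite on $(\ell,\infty)$ and span a finite-dimensional space there. For $p>q^*$, the function $H_p$ is bounded on $(\ell,\infty)$ by $H_p(\ell)<\infty$. The pointwise limit $H_{q^*}$ lies in the span of these bounded functions, so it is bounded too. But $F_{q^*}$ is continuous and vanishes at $\ell$, so $H_{q^*}(u)\to\infty$ as $u\downarrow\ell$. This is a contradiction. By monotonicity in price, every $H_a$ is almost surely finite.

Now take any $K+1$ offers. Let $\Omega'$ contain their designs, and let $q\in I$ lie below their prices. The set $X$ contains $\{\theta\}\times[0,\infty)$ for almost every $\theta$. By Steps 1 and 2, the $K+1$ hazards are linearly dependent in $\mathcal V$. Thus $d\le K$.

**Step 4: (iii) ⇒ (iv).** We may take $K=d$, since vectors can be padded with zeros. Convergence in measure, with respect to the type distribution times $e^{-u}du$, is a Hausdorff vector topology on $\mathcal V$. In finite dimension it is the usual topology. By Assumption 1, $z(\omega,p)$ is therefore continuous in $p$ and tends to $0$ as $p\to\infty$.

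Write $H_z$ for the element of $\mathcal V$ with coordinates $z$. If $\sum_{b\in S}z(b)=Z$, then $H_S=H_Z$, and (2) becomes
$$x_a(S)=\mathbb E\int_0^\infty e^{-H_Z}\,(-dH_{z(a)}). \tag{6}$$
Fix $Z$, and consider all offers that occur in some menu with total $Z$. The integral in (6) converges absolutely for each of them. It therefore defines a linear functional on the span of their attraction vectors. Extend this functional to $\mathbb R^d$ and call it $\Psi(Z)$. This gives (3).

**Step 5: (iii) ⇔ (vi) for quasi-linear populations.** If (vi) holds, then
$$H_{\omega,p}(\theta,u)=\big\langle e^{-B^\top u}Y(\theta),\,e^{-Bp}c_\omega\big\rangle.$$
All hazards are then finite and lie in the span of $K$ functions, so $d\le K$.

Conversely, take $K=d$, as larger $K$ follows by padding. The shifts $T_s$ map $\mathcal V$ into itself, and in coordinates $T_sz(\omega,p)=z(\omega,p+s)$. The attraction vectors span $\mathbb R^d$. By Step 4, $(T_s)_{s\ge0}$ is thus a continuous matrix semigroup that starts at the identity and tends to zero. Hence $T_s=e^{-Bs}$ for a matrix $B$ whose eigenvalues have positive real parts.

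The vector $c_\omega=e^{Bp}z(\omega,p)$ does not depend on $p$. Let $Y(\theta)$ list the values of the basis functions of $\mathcal V$ at $(\theta,0)$. For each $t\in P$, almost surely,
$$-\log F_\omega(\theta,t)=H_{\omega,t}(\theta,0)=\langle Y(\theta),e^{-Bt}c_\omega\rangle.$$
Both sides are continuous in $t$, so the identity holds almost surely for all $t\in P$ at once. Q.E.D.

### Proof of Corollary 2

(a) Include $\tilde\epsilon_0$ in the type. Then $H_{\omega,p}=e^{\langle\beta,\omega\rangle-\alpha p}\,e^{-\tilde\epsilon_0-u}$. The second factor is positive and common to all offers. A linear combination of the first factors is continuous in $(\alpha,\beta)$, so it vanishes almost surely if and only if it vanishes on the support. Hence the rank is at most the size of the support.

Any $k$ distinct support points give $k$ linearly independent exponential functions of $(\omega,p)$ on an open set. So some $k$ offers have linearly independent values at these points, and the rank is at least $k$.

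(b) If the rank is finite, Theorem 2 gives $H(t):=-\log F_\omega(t)=\langle Y,e^{-Bt}c_\omega\rangle$ on $P$, and this decays at least exponentially. Since $H\ge1-F_\omega$, the lognormal case is impossible.

In the uniform and normal cases, $H$ decays faster than every exponential. The Laplace transform of $H(t_0+\cdot)$, for $t_0\in P$, is then entire. It is also a rational function that vanishes at infinity, so it is zero. Thus $H=0$ on $P$, which contradicts the assumption that the valuation can exceed $\underline p$. Q.E.D.

### Proof of Proposition 1

Take $\Omega'$, $q$ and $X$ as in the proof of Theorems 1 and 2. Let $S$ consist of $K+1$ offers with designs in $\Omega'$ and prices in $[q,\bar p)$. Let $F_i$ and $f_i$ be the distribution function and density of the utility of offer $i$. Put $h_i=f_i/F_i$ where $F_i>0$.

In the menu $2S$, consider the block of the cross-price matrix whose rows are the first copies and whose columns are the second copies. It contains no diagonal entry of the full matrix, so its rank is at most $K$. The integrability assumption allows differentiation of (2) under the integral. The $(i,j)$ entry of the block is then
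$$\mathbb E\int_{\{u>0:\,F_S>0\}}F_S^2\,h_ih_j\,du. \tag{7}$$
To see that the region $F_S=0$ contributes nothing, suppose that $F_k=0$ at some point. Either the differentiated integrand still has a factor $F_k$, or $i=j=k$. In the second case $f_k=0$, because $F_k$ is at its minimum.

The block is therefore a singular Gram matrix. So there is $\sigma\ne0$ with $\sum_i\sigma_ih_i=0$ almost everywhere on $\{F_S>0\}$. Integrating from $u$ to infinity shows that, almost surely, $\sum_i\sigma_iH_i=0$ wherever $F_S>0$. The failure of this identity is an open condition on the profile. By (S), the identity holds on all of $X$.

Thus any $K+1$ of these hazards are linearly dependent on $X$, and $\dim W\le K$. Steps 2 and 3 now give $d\le K$. Q.E.D.

### Proof of Theorem 3

Norms and inner products are those of $L^2$.

*Upper bound.* Let $U$ have dimension at most $K$, with $\operatorname{dist}(\phi_\omega,U)\le\delta$ for all $\omega$. Let $\Lambda(S)$ be the coordinate vector of the orthogonal projection of $w_S$ onto $U$. It is continuous in prices.

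Suppose that $S$ and $T$ are admissible and $\Lambda(S)=\Lambda(T)$. Then $w_S-w_T$ is orthogonal to $U$. Also $w_S-w_T=(\Phi_T-\Phi_S)w_Sw_T$ and $0<w_Sw_T\le1$. Since $\Phi_S$ and $\Phi_T$ lie within $L\delta$ of $U$,
$$\|w_S-w_T\|^2\le\langle\Phi_T-\Phi_S,\,w_S-w_T\rangle\le2L\delta\,\|w_S-w_T\|.$$
Consequently $|\langle\phi_\omega,w_S-w_T\rangle|\le2L\delta^2$ for every $\omega$.

For each value $\lambda$ taken by $\Lambda$ on admissible menus, choose one such menu $T_\lambda$ and set $g((\omega,p),\lambda)=e^{-p}\langle\phi_\omega,w_{T_\lambda}\rangle$. The error at any admissible menu is at most $2L^2\delta^2$. Let $\delta\downarrow\delta_K$.

*Lower bound.* Assume $\delta_K>0$ and fix $\rho\in(0,1)$. The supremum of the volumes of the parallelepipeds spanned by $K+1$ attractions is positive and finite. Choose $\phi_1,\dots,\phi_{K+1}$ whose volume is at least $\rho$ times this supremum.

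Let $U_i$ be the span of the chosen attractions other than $\phi_i$. Replacing $\phi_i$ by $\phi_\omega$ multiplies the volume by $\operatorname{dist}(\phi_\omega,U_i)/\operatorname{dist}(\phi_i,U_i)$. Hence $\operatorname{dist}(\phi_i,U_i)\ge\rho\delta_K$. For $\sigma\in\mathbb S^K$, it follows that
$$\Big\|\sum_i\sigma_i\phi_i\Big\|\ge\rho\delta_K\max_i|\sigma_i|\ge\frac{\rho\delta_K}{K+1}.$$

Let $S_\sigma$ offer the chosen designs at the prices given by
$$e^{-p_i}=\frac L5\Big(\max\{\sigma_i,0\}+\frac1{K+1}\Big).$$
Every menu $2S_\sigma+S_{-\sigma}$ is admissible. With $S=S_\sigma$ and $T=S_{-\sigma}$, we have $\Phi_S-\Phi_T=\frac L5\sum_i\sigma_i\phi_i$. By (5),
$$\Delta(S,T)=\mathbb E\big[(\Phi_S-\Phi_T)^2\,w_{2S+T}\,w_{S+2T}\big]\ge\frac{L^2\rho^2\delta_K^2}{25(1+L)^2(K+1)^2}.$$
Apply Lemma 2 and let $\rho\uparrow1$. Q.E.D.

### Proof of Proposition 2

By Theorem 2, $h_z:=-\partial_uH_z=H_{Bz}$. Let $R$ be the submenu formed by one of the groups, and put $h_R=-\partial_uH_R$. Its attraction vectors span $\mathbb R^d$. Expanding $z$ and $Bz$ in these vectors gives a constant $C$ with
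$$|h_z|\le C\|z\|\,h_R,\qquad|h_z|\le C\|z\|\,H_R.$$
For a menu $S$ containing $R$, define
$$Q_S(z,z')=\mathbb E\int_0^\infty e^{-H_S}h_zh_{z'}\,du.$$
The integrand is bounded in absolute value by $C^2\|z\|\|z'\|\,e^{-H_R}H_Rh_R$, and $\int_0^\infty e^{-H_R}H_Rh_R\,du\le1$. So $Q_S$ is finite. It is positive definite, because $h_z=0$ almost everywhere implies $H_z=0$, and hence $z=0$.

Choose $R$ so that it does not contain product $j$. The same bound then justifies differentiating (6) in $p_j$. Writing $z_i$ for the attraction vector of product $i$, we obtain
$$\partial x_i/\partial p_j=Q_S(z_i,z_j),\qquad i\ne j.$$

The map $z\mapsto(Q_S(z,z_j))_{j\in N_3}$ is linear and injective. The rows indexed by $N_1\cup N_2$, restricted to the columns $N_3$, thus satisfy exactly the same linear relations as the vectors $z_i$. This lets us select a basis within $N_1$ and find the coordinates of every $z_i$, $i\in N_1\cup N_2$, in that basis. The columns $N_2$ do the same for $i\in N_3$.

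At $\boldsymbol p'$, the vectors in $N_1$ and $N_3$ are unchanged. The same procedure gives the coordinates of $e^{-Bt}z_i$, $i\in N_2$, in the same basis. These $z_i$ span $\mathbb R^d$, so $e^{-Bt}$ is determined. Finally, $z(\omega_j,p_j+kt)=(e^{-Bt})^kz_j$. Q.E.D.

### Proof of Theorem 4

Put $\eta=1/N$. For each type, let $\mu_a=-dH_a$, a nonnegative measure on $(0,\infty)$, and let $\nu_S=\sum_{a\in S}r_a\mu_a$. By (6),
$$\Pi(S)=\mathbb E\int e^{-H_S}\,d\nu_S.$$

*Construction.* Enumerate all pairs $(A_1,A_2)$ of sets of at most $d$ allowed offers such that the families $\{z(b)\}_{b\in A_1}$ and $\{r_bz(b)\}_{b\in A_2}$ are each linearly independent. There are at most $(nm+1)^{2d}$ pairs.

For a given pair, retain an offer $a$ if $z(a)$ is a combination of the first family and $r_az(a)$ is a combination of the second, with all coefficients in $[-1,1]$. Round these coefficients down to multiples of $\eta/n$. The rounded totals of a menu take at most $(2n^2N+1)^{2d}$ values. Process the products in order, allowing each to be withdrawn or given a retained offer, and keep one partial menu for each attainable total. Output the menus kept at the end.

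*Comparison with an optimal menu.* Let $S$ be optimal. Choose $A_1\subseteq S$ so that its attraction vectors form a basis of maximum volume for the span of $\{z(a)\}_{a\in S}$. Choose $A_2\subseteq S$ in the same way for $\{r_az(a)\}_{a\in S}$. By Cramer's rule, all offers of $S$ are retained for this pair.

The list therefore contains a menu $S'$ with the same rounded totals as $S$. Their exact totals differ by at most $\eta$ in each coordinate. Almost surely,
$$|H_{S'}-H_S|\le\eta\sum_{b\in A_1}H_b\le\eta H_S,\qquad|\nu_{S'}-\nu_S|\le\eta\sum_{b\in A_2}r_b\mu_b\le\eta\,\nu_S,$$
where the second chain compares measures. Since $e^{-\eta h}\ge1-\eta h$,
$$\Pi(S')\ge(1-\eta)\Big(\Pi^*-\eta\,\mathbb E\int H_Se^{-H_S}\,d\nu_S\Big). \tag{8}$$

*Bounding the loss.* The expectation in (8) equals
$$\sum_{a\in S}r_a\,\mathbb E\int H_{S-a}F_{S-a}\,dF_a+\sum_{a\in S}r_a\,\mathbb E\int H_aF_{S-a}\,dF_a. \tag{9}$$

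For the first sum, the inequality $he^{-h}\le e^{-h/2}$ gives
$$H_{S-a}F_{S-a}\le\sqrt{F_{S-a}}\le\prod_{b\in S-a}\frac{1+F_b}2.$$
The first sum is thus at most twice the expected profit from keeping each product of $S$ independently with probability $1/2$. Every resulting menu is feasible, so this sum is at most $2\Pi^*$.

For the second sum, note that for every $u\ge0$,
$$\int_u^\infty H_a\,dF_a=\int_0^{H_a(u)}he^{-h}\,dh\le1-F_a(u)=\int_u^\infty dF_a.$$
The function $F_{S-a}$ is nonnegative and nondecreasing, so it is a nonnegative mixture of indicators of half-lines. Hence $\int H_aF_{S-a}\,dF_a\le\int F_{S-a}\,dF_a$, and the second sum in (9) is at most $\Pi^*$.

Substituting into (8) gives $\Pi(S')\ge(1-\eta)(1-3\eta)\Pi^*\ge(1-4/N)\Pi^*$. Q.E.D.
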